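# A Four-Thirds Law for the Trace Weight in Quadratic Basis Pursuit with Correlated Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weights $\lambda$ for which minimizing $\operatorname{Tr}(Z)+\lambda\|Z\|_1$ recovers $K$-sparse signals of length $N$ in phase retrieval and phase calibration. Simulations by Bilen, Puy, Gribonval and Daudet suggest that the trace can be dropped. We determine the cost of dropping it for independent complex Gaussian sensors whose covariance satisfies a two-sided restricted eigenvalue condition. For every weight above an explicit value, we give a number of sensors that is necessary for well-spread inputs and sufficient up to a factor $O(L^2\log N)$, where $L$ is the number of signals. Consequently, if some weight recovers a well-spread input from $M$ sensors, then the $\ell_1$-norm alone recovers any single $K$-sparse signal from $O(M^{4/3}\log N)$ sensors. The exponent $4/3$ is optimal. For one covariance, which does not depend on the signals, the combination needs $O(N^{3/4}\sqrt{\log N})$ sensors, while each norm alone needs $\Omega(N)$ on well-spread inputs.

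## I. Introduction

In compressed sensing, a vector $x\in\mathbb C^N$ with at most $K$ nonzero entries is observed through $M$ inner products $m_i'x$, where the prime denotes conjugate transposition. In phase retrieval, only the values $|m_i'x|^2$ are available. They are linear in $xx'$, which PhaseLift [1] estimates by trace minimization. Ohlsson *et al.* [2] added an entrywise $\ell_1$ penalty to exploit sparsity. The resulting program is known as quadratic basis pursuit.

Bilen *et al.* [3] extended it to sensors with unknown phases. Signals $x_1,\dots,x_L$ produce the outputs $y_{i,\ell}=e^{j\theta_i}m_i'x_\ell$, and the products $g_{i,k,\ell}=y_{i,k}\overline{y_{i,\ell}}$ do not depend on $\theta_i$. Let $x\in\mathbb C^{LN}$ be the stacked input and $X=xx'$. Writing $Z_{k\ell}$ for the $N\times N$ blocks of $Z$, the program is

$$
\begin{aligned}
\textbf{Phase-Cal:}\qquad \min_{Z\succeq0}\quad & f_\lambda(Z)=\operatorname{Tr}(Z)+\lambda\|Z\|_1\\
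\text{subject to}\quad & m_i'Z_{k\ell}m_i=g_{i,k,\ell}\quad\text{for all } i,k,\ell .
\end{aligned}\tag{1}
$$

The case $L=1$ is quadratic basis pursuit. We let $\lambda=\infty$ stand for the objective $\|Z\|_1$. The *recovery window* $\Lambda(x)\subseteq[0,\infty]$ is the set of weights for which $X$ is the unique minimizer.

In [4], Bilen *et al.* gave an algorithm that bounds this window for a given input. With isotropic Gaussian sensors they almost never found an upper bound on $\lambda$, and they concluded that the $\ell_1$-norm suffices.

The theory for isotropic sensors points the same way. For real sensors, $L=1$ and $\|x\|_2=1$, Li and Voroninski [5] proved recovery from $O(K\|x\|_1^2\log N)$ sensors with $1/\lambda$ of order $\sqrt K\|x\|_1$. They also showed that flat signals require $\Omega(K^2/\log^2N)$ sensors at every weight when $N$ is large enough. Oymak *et al.* [6] showed, for isotropic random measurements, that combining norms gives essentially no order-wise gain over the best single norm. See also [7], [8].

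Correlation changes the problem. Sensors confined to a suitable subspace allow two-stage recovery from $O(K\log(eN/K))$ measurements [9], [10]. Phase retrieval with a general covariance and a Euclidean norm penalty is studied in [11], [12]. These works do not determine how recovery by (1) depends on the weight for a general covariance.

In this report we express that dependence through an effective dimension of the covariance, under a restricted eigenvalue condition and up to a factor $O(L^2\log N)$. We deduce that dropping the trace can raise the number of sensors to the power $4/3$, and that for $L=1$ it can do no worse, up to logarithms. We also show that, for $L=1$, the trace saves at most a logarithmic factor when one weight must serve all $K$-sparse signals.

The proofs use Mendelson's small-ball method [13], applied to lifted problems in [14], [15]. They also borrow spectral tail sums and covariance splitting from the study of benign overfitting [16], [17]. Our example is a perturbation of the sensors of [9], [10].

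## II. A Formula for the Upper Bound on $\lambda$

Throughout, $N\ge2$, $1\le K\le N$, and the sensors are independent circular complex Gaussian vectors with covariance $\Sigma$. The matrix $A$ has rows $m_i'$, and $\|\cdot\|$ is the operator norm. We call $\Sigma$ *admissible*, with constant $\kappa\ge1$, if

$$
\|\Sigma^{1/2}z\|_2\le\|z\|_2\quad\text{for all $K$-sparse } z,\tag{2}
$$

$$
\|z\|_2\le\kappa\|\Sigma^{1/2}z\|_2+\frac{\|z\|_1}{6\sqrt K}\quad\text{for all } z\in\mathbb C^N.\tag{3}
$$

Condition (3) is a restricted eigenvalue condition in the spirit of [18]. It holds whenever $\|\Sigma^{1/2}z\|_2\ge\|z\|_2/\kappa$ on the cone $\|z\|_1\le6\sqrt K\|z\|_2$. Positive constants $c,C$ depend only on $\kappa$ and may change between occurrences.

An input is *balanced* if every $x_\ell$ is $K$-sparse and $\frac12\le\|x_\ell\|_2\le1$. Since $\Lambda(x)$ is invariant under scaling, for $L=1$ this covers every nonzero $K$-sparse signal. A balanced input is *spread* if $\|x\|_1\ge L\sqrt K/4$. After rescaling, the random inputs of [4] are spread with high probability when $K\gg\log(2L)$. Following the scale used in [5], put

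$$
\lambda_0=\lambda_0(x)=\frac1{\sqrt K\,\|x\|_1}.
$$

We write larger weights as $\lambda_0/\alpha$ with $\alpha\in[0,1]$, using $1/0=\infty$.

For $\mu\in\mathbb R_+^N$, let $D_\mu=\operatorname{Diag}(\mu)$. Let $t_r(\mu)$ be the sum of all but the $r$ largest eigenvalues of $\Sigma^{1/2}D_\mu\Sigma^{1/2}$, or equivalently of $D_\mu^{1/2}\Sigma D_\mu^{1/2}$. Define

$$
\mathcal M(r,\alpha)=\Big\{\mu\in\mathbb R_+^N:\ \|\mu\|_1\le\frac K{\sqrt r},\ \ \|\mu\|_\infty\le\frac1{\alpha r}\Big\},
$$

$$
R(\alpha)=\min\big\{r\in\{1,\dots,N\}:\ t_r(\mu)\le1\ \text{ for all }\mu\in\mathcal M(r,\alpha)\big\}.\tag{4}
$$

The effective dimension $R(\alpha)$ is nonincreasing in $\alpha$. Since (2) gives $t_r(\mu)\le\|\mu\|_1$, we have $R(0)\le\min(K^2,N)$.

**Theorem 1.** *Let $\Sigma$ be admissible, $L\ge1$ and $\alpha\in[0,1]$.*

*(a) If $M\ge CL^2R(\alpha)\log N$, then with probability at least $1-e^{-cM}$,*

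$$
[\lambda_0(x),\ \lambda_0(x)/\alpha]\subseteq\Lambda(x)\quad\text{for every balanced } x.\tag{5}
$$

*(b) If $M\le cR(\alpha)$ and $x$ is a fixed spread input, then with probability at least $1-C/R(\alpha)$, the window $\Lambda(x)$ contains no $\lambda\ge\lambda_0/\alpha$. For $\alpha=1$, the window is empty on this event.*

The proof rests on five lemmas and on the following standard facts [19]–[21].

- **Bernstein's inequality.** For independent centered variables $\xi_i$ of subexponential norm at most one,
$$\mathbb P\Big(\Big|\sum_ia_i\xi_i\Big|>t\Big)\le2\exp\big(-c\min\{t^2/\|a\|_2^2,\ t/\|a\|_\infty\}\big).$$
Hence the largest modulus among $N^2$ such sums has mean at most $C(\|a\|_2\sqrt{\log N}+\|a\|_\infty\log N)$.
- **Chevet's inequality.** For a standard Gaussian matrix $G$, we have $\mathbb E\|UGV\|\le C(\|U\|\|V\|_F+\|U\|_F\|V\|)$.
- **Hypercontractivity.** A real quadratic polynomial $\xi$ in Gaussian variables satisfies $\mathbb E\xi^4\le81(\mathbb E\xi^2)^2$.

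**Lemma 1.** *Let $\Sigma$ be admissible, let $Q\succeq0$ be $N\times N$, and let $|T|\le2K$. If $Q_T$ retains only the entries of $Q$ in $T\times T$, then*

$$
\|Q\|_1\le6\kappa^2K\operatorname{Tr}(\Sigma Q)+2\|Q-Q_T\|_1 .
$$

*Proof of Lemma 1.* Put $q=\operatorname{Tr}(\Sigma Q)$. For a unit vector $z$ we have $\|\Sigma^{1/2}Q^{1/2}z\|_2^2\le q$ and

$$
\|Q^{1/2}z\|_1^2\le\max_{\|s\|_\infty\le1}s'Qs\le\|Q\|_1 .
$$

Thus (3) gives $\|Q\|^{1/2}\le\kappa\sqrt q+\frac16\sqrt{\|Q\|_1/K}$. Now apply (3) to the columns of $Q$ indexed by $T$, and use $\|\Sigma^{1/2}Q\|_F\le\sqrt q\,\|Q\|^{1/2}$:

$$
\begin{aligned}
\|Q_T\|_1&\le\sqrt{2K}\sum_{n\in T}\|Qe_n\|_2\le2\kappa K\|\Sigma^{1/2}Q\|_F+\tfrac14\|Q\|_1\\
&\le2\kappa^2Kq+\tfrac\kappa3\sqrt{Kq\|Q\|_1}+\tfrac14\|Q\|_1\le3\kappa^2Kq+\tfrac12\|Q\|_1 .
\end{aligned}
$$

Add $\|Q-Q_T\|_1$ to both sides and rearrange. ∎

For an $N\times N$ matrix $Q\succeq0$ and independent random signs $\varepsilon_i$, define

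$$
p_0(Q)=\operatorname{Tr}(\Sigma Q)+\alpha\operatorname{Tr}Q+\frac{\|Q\|_1}{LK},\qquad
w=\mathbb E\sup_{Q\succeq0,\ p_0(Q)\le1}\Big|\frac1M\sum_{i=1}^M\varepsilon_i\,m_i'Qm_i\Big| .
$$

**Lemma 2.** *If $\Sigma$ is admissible and $w\le c$, then (5) holds with probability at least $1-e^{-cM}$.*

*Proof of Lemma 2.*

**Step 1: the null space.** For Hermitian $U$, let $p(U)$ be the infimum of $p_0(Q_+)+p_0(Q_-)$ over the decompositions $U=Q_+-Q_-$ with $Q_\pm\succeq0$. For any $U$, define the seminorm $\nu$ by

$$
\nu(U)^2=\mathbb E|m_1'Um_1|^2=|\operatorname{Tr}(\Sigma U)|^2+\|\Sigma^{1/2}U\Sigma^{1/2}\|_F^2 .
$$

Let $\varphi(t)=\min(|t|,1)$. By hypercontractivity and the Paley–Zygmund inequality, there is an absolute $c_0>0$ such that $\mathbb E\varphi(m_1'Um_1)\ge4c_0$ for all Hermitian $U$ with $\nu(U)=1$.

Consider the supremum of

$$
\mathbb E\varphi(m_1'Um_1)-\frac1M\sum_i\varphi(m_i'Um_i)
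$$

over Hermitian $U$ with $\nu(U)=1$ and $p(U)\le c_0/w$. Symmetrization and contraction bound its mean by $2c_0$. By the bounded differences inequality [20], it is at most $3c_0$ with probability at least $1-e^{-2c_0^2M}$. On this event, each such $U$ has a nonzero measurement. By homogeneity,

$$
U=U',\quad m_i'Um_i=0\ \text{ for all } i\quad\Longrightarrow\quad\nu(U)\le\frac w{c_0}\,p(U).\tag{6}
$$

The event does not depend on the input, and the remaining steps are deterministic.

**Step 2: the objective.** Let $x$ be balanced, with support $T$ and $\beta=\|x\|_1\le L\sqrt K$. Let $\tau=1/\lambda\in[\alpha\sqrt K\beta,\sqrt K\beta]$. Suppose that $Z=X+\Delta$ is feasible and

$$
\tau\operatorname{Tr}Z+\|Z\|_1\le\tau\operatorname{Tr}X+\beta^2 .\tag{7}
$$

We must show that $\Delta=0$.

Put $S=I_L\otimes\Sigma^{1/2}$, $u=Sx$ and $v=Su/\|u\|_2^2$. Then $v'x=1$, and (2), (3) give $c\le\|u_\ell\|_2\le1$. Define

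$$
Q=(I-xv')Z(I-xv')'\succeq0,\qquad h=\Delta v-\tfrac12(v'\Delta v)x .
$$

Since $(I-xv')x=0$, expanding gives $\Delta=Q+xh'+hx'$. Set

$$
\eta=\sum_\ell\|h_\ell\|_2,\qquad\zeta=\sum_\ell\|\Sigma^{1/2}h_\ell\|_2,\qquad q=\operatorname{Tr}(SQS).
$$

Note that $\|h_T\|_1\le\sqrt K\eta$ and $\operatorname{Tr}\Delta\ge\operatorname{Tr}Q-2\eta$.

Let $s$ equal $\operatorname{sign}(x)$ on $T$ and $\operatorname{sign}(h)$ elsewhere. Then

$$
\|Z\|_1\ge s'Zs\ge\beta^2+2\beta\big(\|h_{T^c}\|_1-\sqrt K\eta\big).
$$

Together with (7), this yields $\tau\operatorname{Tr}Q+2\beta\|h_{T^c}\|_1\le4\sqrt K\beta\eta$. Therefore

$$
\alpha\operatorname{Tr}Q\le4\eta,\qquad\|h\|_1\le3\sqrt K\eta,\qquad\eta\le2\kappa\zeta .\tag{8}
$$

The last bound follows by summing (3) over the $h_\ell$, which gives $\eta\le\kappa\zeta+\eta/2$.

Let $\Omega^\perp$ be the complement of $T\times T$. Taking $s=\operatorname{sign}(x)$, which vanishes outside $T$, gives

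$$
\|Z\|_1\ge s'Zs+\|\Delta_{\Omega^\perp}\|_1\ge\beta^2-2\sqrt K\beta\eta+\|\Delta_{\Omega^\perp}\|_1 .
$$

Hence (7) implies $\|\Delta_{\Omega^\perp}\|_1\le4\sqrt K\beta\eta$. If $o_{k\ell}$ is the $\ell_1$-norm of block $(k,\ell)$ of $Q_{\Omega^\perp}$, then

$$
\sum_{k,\ell}o_{k\ell}\le\|\Delta_{\Omega^\perp}\|_1+2\beta\|h_{T^c}\|_1\le8LK\eta .\tag{9}
$$

**Step 3: the blocks.** The function $\|z\|_\circ=p_0(zz')^{1/2}$ is a norm on $\mathbb C^N$, and $\|x_\ell\|_\circ\le\sqrt3$. Put

$$
a_\ell=\operatorname{Tr}(\Sigma Q_{\ell\ell})+\alpha\operatorname{Tr}Q_{\ell\ell}+\frac{o_{\ell\ell}}{LK}+\|h_\ell\|_\circ .
$$

By (8) and (9), $\sum_\ell a_\ell\le C(q+\zeta)$.

For $\omega\in\{1,j\}$, the Hermitian matrix $U_\omega=\omega\Delta_{k\ell}+\bar\omega\Delta_{\ell k}$ has zero measurements. The contribution of $Q$ to $U_\omega$ is $\frac12(Q_+-Q_-)$, where

$$
Q_\pm=Q_{kk}+Q_{\ell\ell}\pm(\omega Q_{k\ell}+\bar\omega Q_{\ell k}),\qquad0\preceq Q_\pm\preceq2(Q_{kk}+Q_{\ell\ell}).
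$$

Lemma 1, applied with the union of the supports of $x_k$ and $x_\ell$, gives $p_0(Q_\pm)\le C(a_k+a_\ell+o_{k\ell}/(LK))$.

The rest of $U_\omega$ consists of two matrices of the form $yz'+zy'$, with $(y,z)=(\omega x_k,h_\ell)$ and $(y,z)=(x_\ell,\omega h_k)$. After rescaling $y$ and $z$ to equal norms, the identity

$$
2(yz'+zy')=(y+z)(y+z)'-(y-z)(y-z)'
$$

shows that $p(yz'+zy')\le4\|y\|_\circ\|z\|_\circ$. Since $2\Delta_{k\ell}=U_1-jU_j$, property (6) now gives

$$
\nu(\Delta_{k\ell})\le Cw\Big(a_k+a_\ell+\frac{o_{k\ell}}{LK}\Big).
$$

Summing over the diagonal blocks and over all blocks,

$$
\sum_\ell\nu(\Delta_{\ell\ell})+\frac1L\sum_{k,\ell}\nu(\Delta_{k\ell})\le Cw(q+\zeta).\tag{10}
$$

**Step 4: conclusion.** With $D=S\Delta S$ we have

$$
Sh=\frac{Du}{\|u\|_2^2}-\frac{u'Du}{2\|u\|_2^4}\,u .
$$

Since $\|u_\ell\|_2\le1$ and $\|u\|_2^2\ge cL$, it follows that $\zeta\le\frac CL\sum_{k,\ell}\nu(\Delta_{k\ell})$. Moreover,

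$$
q=\operatorname{Tr}D-2\operatorname{Re}(u'Sh)\le\sum_\ell\nu(\Delta_{\ell\ell})+2\zeta .
$$

By (10), $q+\zeta\le Cw(q+\zeta)$, so $q=\zeta=0$ when $w$ is small enough. Then (8) and (9) give $h=0$ and $o_{k\ell}=0$. Lemma 1 gives $Q_{\ell\ell}=0$ for every $\ell$. Hence $Q=0$ and $\Delta=0$. ∎

The next lemma splits the sensors into a part controlled by the two trace terms of $p_0$ and a part controlled by its $\ell_1$ term.

**Lemma 3.** *For $r=R(\alpha)$ there are matrices $V,B,F$ such that*

$$
\begin{gathered}
\Sigma^{1/2}=VB+F,\qquad B'B=\Sigma+\alpha I,\\
\|V\|\le1,\qquad\|V\|_F^2\le6r,\qquad\max_n\|Fe_n\|_2^2\le2\sqrt r/K .
\end{gathered}\tag{11}
$$

*Proof of Lemma 3.* By Ky Fan's principle, $t_r(\mu)$ is the minimum of $\operatorname{Tr}((I-Y)\Sigma^{1/2}D_\mu\Sigma^{1/2})$ over $0\preceq Y\preceq I$ with $\operatorname{Tr}Y\le r$. The minimax theorem provides one such $Y$ for which this trace is at most $1$ on all of $\mathcal M(r,\alpha)$.

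Let $P_0$ be the spectral projector of $Y$ for eigenvalues above $1/2$. Its rank is at most $2r$, and $I-P_0\preceq2(I-Y)$. Thus the numbers $d_n=\|(I-P_0)\Sigma^{1/2}e_n\|_2^2$ satisfy

$$
\sum_n\mu_nd_n\le2\quad\text{for all }\mu\in\mathcal M(r,\alpha).\tag{12}
$$

Let $J=\{n:d_n>2\sqrt r/K\}$. If $J$ is nonempty, take $\mu$ equal to $\min\{K/(\sqrt r|J|),\,1/(\alpha r)\}$ on $J$ and zero elsewhere. The first value would violate (12). So the minimum is the second value, and $\sum_{n\in J}d_n\le2\alpha r$. In particular, $J$ is empty when $\alpha=0$.

Let $I_J$ be the coordinate projector. The matrix $(I-P_0)\Sigma^{1/2}I_J$ has at most $2r$ singular values above $\sqrt\alpha$. Enlarge $P_0$ by the corresponding left singular vectors to get a projector $P$ of rank at most $4r$. Then $E=(I-P)\Sigma^{1/2}I_J$ satisfies $\|E\|^2\le\alpha$ and $\|E\|_F^2\le2\alpha r$. Take

$$
V=\begin{bmatrix}P&E/\sqrt\alpha\end{bmatrix},\qquad B=\begin{bmatrix}\Sigma^{1/2}\\ \sqrt\alpha\,I\end{bmatrix},\qquad F=(I-P)\Sigma^{1/2}I_{J^c},
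$$

where $E/\sqrt\alpha=0$ if $\alpha=0$. The two blocks of $V$ have orthogonal ranges, and (11) follows. ∎

**Lemma 4.** *Suppose that (11) holds for a real number $r\ge1$. If $M\ge2r\log N$, then $w\le CL\sqrt{r\log N/M}$. If $F=0$ and $M\ge r$, then $w\le C\sqrt{r/M}$.*

*Proof of Lemma 4.* Center the terms $m_i'Qm_i$. This costs at most $M^{-1/2}$, because $\operatorname{Tr}(\Sigma Q)\le1$. By Jensen's inequality, the means may then be replaced by independent copies $\tilde m_i'Q\tilde m_i$. We have

$$
m_i'Qm_i-\tilde m_i'Q\tilde m_i=\operatorname{Re}\,(m_i+\tilde m_i)'Q(m_i-\tilde m_i),
$$

and the vectors $(m_i\pm\tilde m_i)/\sqrt2$ are independent with covariance $\Sigma$. Hence

$$
w\le\frac1{\sqrt M}+\frac2M\,\mathbb E\sup_Q\big|\operatorname{Tr}(G_1\Sigma^{1/2}Q\Sigma^{1/2}G_2')\big|,\tag{13}
$$

where $G_1,G_2$ are independent standard $M\times N$ Gaussian matrices.

Every $Q$ in the supremum satisfies $\|BQ^{1/2}\|_F\le1$ and $\|Q\|_1\le LK$. Since $F=\Sigma^{1/2}-VB$, it also satisfies $\|FQ^{1/2}\|_F\le2$. Substituting $\Sigma^{1/2}=VB+F$ in (13) produces three types of terms.

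- **Case 1: two factors $VB$.** The term is at most $\|V'G_2'G_1V\|$. Two applications of Chevet's inequality bound its mean by $C\|V\|_F(\sqrt M+\|V\|_F)\le C\sqrt{rM}$. This proves the claim for $F=0$.

- **Case 2: two factors $F$.** The term is at most $LK$ times the largest modulus of an entry of $F'G_2'G_1F$. Each entry is a sum of $M$ independent centered variables of subexponential norm at most $C\sqrt r/K$. Bernstein's inequality bounds the mean by $CL\sqrt{rM\log N}$.

- **Case 3: one factor of each kind.** By symmetry it suffices to treat one of the two terms. Put $\Gamma=G_1VV'G_1'$. By Cauchy–Schwarz,
$$
|\operatorname{Tr}(G_1VBQF'G_2')|^2\le\operatorname{Tr}(QF'G_2'\Gamma G_2F)\le4\operatorname{Tr}\Gamma+LK\chi,
$$
where $\chi$ is the largest modulus of an entry of $F'G_2'\Gamma G_2F-(\operatorname{Tr}\Gamma)F'F$. Condition on $G_1$ and diagonalize $\Gamma$. Bernstein's inequality gives $\mathbb E(\chi\mid G_1)\le C(\sqrt r/K)\|\Gamma\|_F\log N$. Finally, $\mathbb E\operatorname{Tr}\Gamma\le6rM$ and
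$$
\mathbb E\|\Gamma\|_F^2=M\|V\|_F^4+M^2\|VV'\|_F^2\le42M^2r .
$$
The supremum of this term therefore has mean at most $C\sqrt{LrM\log N}$.

Inserting the three bounds in (13) completes the proof. ∎

For the lower bound, we turn a vector $\mu$ that violates the condition in (4) into a feasible matrix.

**Lemma 5.** *Suppose that $t_r(\mu)>1$ and $M\le cr$. With probability at least $1-2e^{-cr}$, every input admits a feasible matrix $Z$ with*

$$
\operatorname{Tr}Z\le2\|\mu\|_\infty\sum_\ell\|Ax_\ell\|_2^2,\qquad\|Z\|_1\le2\|\mu\|_1\Big(\sum_\ell\|Ax_\ell\|_4\Big)^2 .
$$

*Proof of Lemma 5.* Write $A=G\Sigma^{1/2}$ with $G$ standard Gaussian. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma^{1/2}D_\mu\Sigma^{1/2}$. Obtain $H$ from this matrix by replacing each $\sigma_n$ with $\min(\sigma_n,\sigma_r)$. Then $t=\operatorname{Tr}H\ge\max(1,r\|H\|)$.

For a fixed unit vector $z$, Bernstein's inequality gives $|z'GHG'z-t|\le t/4$, except with probability $2e^{-c_1r}$ for an absolute $c_1>0$. The unit sphere of $\mathbb C^M$ has a $1/4$-net of size at most $81^M$. A union bound gives $\|GHG'-tI\|\le t/2$ with the stated probability. On this event,

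$$
AD_\mu A'\succeq GHG'\succeq I/2 .
$$

Put $W=D_\mu^{1/2}A'(AD_\mu A')^{-1}$, so that $\|W\|^2\le2$ and $AD_\mu^{1/2}W=I$. Define

$$
Z_{k\ell}=D_\mu^{1/2}\,W\operatorname{Diag}(g_{1,k,\ell},\dots,g_{M,k,\ell})\,W'D_\mu^{1/2}.
$$

Then $m_i'Z_{k\ell}m_i=g_{i,k,\ell}$. Also $Z=\sum_iz_iz_i'\succeq0$, where $z_i$ has blocks $(m_i'x_\ell)D_\mu^{1/2}We_i$. This representation gives the trace bound.

For any $U$, Cauchy–Schwarz gives $\|D_\mu^{1/2}UD_\mu^{1/2}\|_1\le\|\mu\|_1\|U\|_F$. Hence $\|Z_{k\ell}\|_1\le2\|\mu\|_1\|Ax_k\|_4\|Ax_\ell\|_4$, and we sum over the blocks. ∎

*Proof of Theorem 1.* Part (a) follows from Lemmas 2, 3 and 4.

For (b), put $r=R(\alpha)-1$. Since $1\le M\le cR(\alpha)$, we have $r\ge R(\alpha)/2$ and $M\le\delta r$ with $\delta=2c$. By (4), some $\mu\in\mathcal M(r,\alpha)$ has $t_r(\mu)>1$.

By (2), the variable $\Phi=\sum_{i,\ell}|m_i'x_\ell|^4$ has mean at most $2LM$ and variance at most $20L^2M$. Thus $\Phi\le3\delta Lr$, except with probability $20/(\delta r)$. Put $\beta=\|x\|_1\ge L\sqrt K/4$. By Hölder's inequality, the matrix of Lemma 5 satisfies

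$$
\|Z\|_1\le\frac{2K}{\sqrt r}L^{3/2}\Phi^{1/2}\le64\sqrt\delta\,\beta^2,\qquad\alpha\operatorname{Tr}Z\le\frac2r\sqrt{LM\Phi}\le4\delta L .
$$

For $\delta\le2^{-14}$ we get $\|Z\|_1\le\frac12\|X\|_1$, which excludes $\lambda=\infty$. For finite $\lambda\ge\lambda_0/\alpha$,

$$
\lambda(\|X\|_1-\|Z\|_1)\ge\frac\beta{2\alpha\sqrt K}\ge\frac L{8\alpha}>\operatorname{Tr}Z,
$$

so $f_\lambda(Z)<f_\lambda(X)$. If $\alpha=1$, then also $\operatorname{Tr}Z<L/4\le\operatorname{Tr}X$, and every weight fails. ∎

**Remark 1.** Part (b) does not depend on $L$, and for $\alpha=1$ it covers all weights. Thus, for spread inputs, neither additional signals nor another weight can save more than a factor $O(\log N)$ over the choice $L=1$, $\lambda=\lambda_0$. This is consistent with the saturation in $L$ observed in [3].

**Remark 2.** If $\Sigma\succeq\gamma I$ with $\gamma>0$, then

$$
R(\alpha)\ge\tfrac14\min\{N,\ \gamma^2K^2,\ \gamma N/\alpha\}.\tag{14}
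$$

Indeed, for any smaller $r$, the constant vector with entries $\min\{K/(N\sqrt r),\,1/(\alpha r)\}$ lies in $\mathcal M(r,\alpha)$ and has $t_r(\mu)\ge\gamma(N-r)\mu_1>1$. For $\Sigma=I$, it follows that $R(\alpha)$ is of order $\min(K^2,N)$ for every $\alpha$. This agrees with [4]–[6].

## III. The Cost of Dropping the Trace

We now compare different weights, first for an arbitrary admissible covariance and then for an extremal one.

**Theorem 2.** *Let $\Sigma$ be admissible. Then $R(1)\ge cK$, and for all $\alpha\in(0,1]$,*

$$
R(0)\le R(\alpha)+\big\lceil(\alpha KR(\alpha))^{2/3}\big\rceil .\tag{15}
$$

*Moreover:*

*(a) Suppose that, for some $L$ and some fixed spread input, $M$ sensors give a nonempty window with probability at least $1/2$. Then $K\le CM$. Furthermore, for $L=1$ and any*

$$
M_1\ge C(KM)^{2/3}\log N,
$$

*the weight $\lambda=\infty$ recovers all $K$-sparse signals from $M_1$ sensors with probability at least $1-e^{-cM_1}$. In particular, $O(M^{4/3}\log N)$ sensors suffice.*

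*(b) If $L=1$ and $M\le cR(0)$, then with probability at least $1-C/R(0)$, no single weight recovers all $K$-sparse signals.*

*Proof of Theorem 2.* For $r<K$, let $\mu$ equal $1/r$ on $K$ coordinates and zero elsewhere. It belongs to $\mathcal M(r,1)$. By (3), the corresponding principal submatrix of $\Sigma$ has all eigenvalues at least $(5/(6\kappa))^2$. Hence $t_r(\mu)\ge(5/(6\kappa))^2(K-r)/r$, which proves $R(1)\ge cK$.

To prove (15), put $r=R(\alpha)$ and $b=\lceil(\alpha Kr)^{2/3}\rceil$. We may assume $r+b<N$. Given $\mu\in\mathcal M(r+b,0)$, set its $b$ largest entries to zero to obtain $\tilde\mu$. Then

$$
\|\tilde\mu\|_\infty\le\frac K{b\sqrt{r+b}}\le\frac1{\alpha r},
$$

so $\tilde\mu\in\mathcal M(r,\alpha)$. The matrices defining $t_r(\mu)$ and $t_r(\tilde\mu)$ differ by a matrix of rank at most $b$. Weyl's inequalities give $t_{r+b}(\mu)\le t_r(\tilde\mu)\le1$, which proves (15).

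Under the hypothesis of (a), Theorem 1(b) forces either $M>cR(1)$ or $R(1)\le2C$. In both cases $R(1)\le CM$, and so $K\le CM$. Since $R(1)\le K^2$, inequality (15) gives

$$
R(0)\le3(KR(1))^{2/3}\le C(KM)^{2/3}.
$$

Theorem 1(a) with $\alpha=0$ completes the proof of (a).

For (b), we may assume $M\le R(0)/32\le\min(N,K^2)/32$. Let $P$ project onto the span of the sensors, and choose $n$ with $P_{nn}\le M/N\le1/2$. Then $\|Pe_n\|_1\le\sqrt{NP_{nn}}\le\sqrt M$. For small $t>0$, the vector $z=(1-t)e_n+tPe_n$ has the same measurements as $e_n$, and

$$
f_\lambda(zz')\le f_\lambda(e_ne_n')-t+2\lambda t\sqrt M+O(t^2).
$$

Recovering all $1$-sparse signals therefore requires $\lambda\ge1/(2\sqrt M)$.

Now fix a unit vector $x$ with $K$ equal nonzero entries, and take $\alpha=2\sqrt M/K\le1$. Then $\lambda_0(x)/\alpha=1/(2\sqrt M)$. By (15),

$$
R(0)\le2R(\alpha)+\big(4MR(0)^2\big)^{1/3}\le2R(\alpha)+\tfrac12R(0).
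$$

Thus $R(\alpha)\ge R(0)/4$. By Theorem 1(b), with the stated probability no $\lambda\ge1/(2\sqrt M)$ recovers $x$. ∎

To show that the exponent is attained, fix a $d\times N$ matrix $\Psi$ with $d\le CK\log(eN/K)$ and

$$
\tfrac14\|z\|_2^2\le\|\Psi z\|_2^2\le\tfrac12\|z\|_2^2\quad\text{for all $324K$-sparse } z .
$$

A scaled Gaussian matrix has this property with positive probability [22]. If $324K\ge N$, take $\Psi=I/2$. Consider

$$
\Sigma=\Psi'\Psi+\gamma I,\qquad0<\gamma\le\tfrac12 .\tag{16}
$$

**Theorem 3.** *The covariance (16) is admissible with $\kappa=2$. The following statements hold for every $L$, with absolute constants.*

*(a) If $\alpha\in(0,1]$ and $M\ge C\big(K\log(eN/K)+\gamma N/\alpha\big)$, then (5) holds with probability at least $1-e^{-cM}$.*

*(b) If $M\le c\min(N,\gamma^2K^2)$, then $\lambda=\infty$ fails for any fixed spread input with probability at least $1-C/\min(N,\gamma^2K^2)$.*

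*(c) If $M<N$, then $\lambda=0$ fails almost surely for any fixed balanced input.*

*Proof of Theorem 3.* Condition (2) is immediate. For (3), split $z$ into blocks $z^{(0)},z^{(1)},\dots$ of $324K$ entries, in order of decreasing modulus. Then $\sum_{b\ge1}\|z^{(b)}\|_2\le\|z\|_1/(18\sqrt K)$, and

$$
\|z\|_2\le2\|\Psi z^{(0)}\|_2+\sum_{b\ge1}\|z^{(b)}\|_2\le2\|\Psi z\|_2+(1+\sqrt2)\frac{\|z\|_1}{18\sqrt K}.
$$

Since $\|\Psi z\|_2\le\|\Sigma^{1/2}z\|_2$, this gives (3).

For (a), take $B=(\Sigma+\alpha I)^{1/2}$, $V=\Sigma^{1/2}B^{-1}$ and $F=0$. All but at most $d$ eigenvalues of $\Sigma$ equal $\gamma$. Hence $\|V\|\le1$ and $\|V\|_F^2\le d+\gamma N/\alpha$. Apply the second assertion of Lemma 4 with $r=d+\gamma N/\alpha$, followed by Lemma 2.

Part (b) follows from Theorem 1(b) and (14) with $\alpha=0$.

For (c), $\Sigma$ is positive definite, so $x_1$ almost surely lies outside the span of the sensors. Replacing $x_1$ by its projection onto that span preserves the measurements and lowers the trace. ∎

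**Corollary 1.** *Let $N$ be large, $K=\lceil N^{3/4}/\sqrt{\log N}\rceil$ and $\gamma=\sqrt N/K$. For the covariance (16) and every $L$, the weight $\lambda_0(x)$ recovers every balanced input from $O(N^{3/4}\sqrt{\log N})$ sensors with probability tending to one. For a fixed spread input and $M\le cN$, the weights $\lambda=0$ and $\lambda=\infty$ both fail with probability at least $1-C/N$.*

This follows from Theorem 3 because $\gamma^2K^2=N$, while $K\log N$ and $\gamma N$ are both $O(N^{3/4}\sqrt{\log N})$. Hence the exponent $4/3$ in Theorem 2(a) cannot be lowered. The corollary does not contradict [6]–[8], since the sensors are not isotropic.

**Remark 3.** The finer bound $(KM)^{2/3}$ is also sharp. Given $K\ge2$ and $K\log K\le n\le K^2/8$, take $N=\lceil(Kn)^{2/3}\rceil$ and $\gamma=n/N$. By Theorem 3, the weight $\lambda_0$ needs $O(n)$ sensors, whereas each norm alone needs $\Omega((Kn)^{2/3})$ for spread inputs.

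**Remark 4.** For (16), the upper end of the window is determined up to constants. Suppose that

$$
C\big(K\log(eN/K)+\gamma N\big)\le M\le c\min(N,\gamma^2K^2).
$$

Apply Theorem 3(a) with $\alpha$ a large multiple of $\gamma N/M$. Then apply Theorem 1(b) and (14) with $\alpha$ a small multiple of $\gamma N/M$. For a fixed spread input and any $L$, with probability at least $1-C/M$,

$$
c\,\frac M{\gamma LKN}\ \le\ \sup\Lambda(x)\ \le\ C\,\frac M{\gamma LKN}.
$$

## IV. Conclusions

For admissible Gaussian covariances, the recommendation of [4] to drop the trace has a precise range of validity. In phase retrieval with one weight for all $K$-sparse signals, the $\ell_1$-norm alone is optimal up to a logarithmic factor. If the weight may be adapted to the ratio $\|x\|_1/\|x\|_2$, the trace can give a polynomial saving, and the extremal exponent is $4/3$. The example attaining this exponent also applies to phase calibration with any number of signals.

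Several points remain open. The two parts of Theorem 1 differ by a factor $L^2\log N$, and we do not know whether the dependence on $L$ is needed for general covariances. We bound the lower end of the window by $\lambda_0$ but do not locate it. Finally, the comparison concerns the program (1) with Gaussian sensors, and we make no claim about other sensor distributions or other algorithms.
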